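# Binary Energy Minimization on Planar Graphs Under Approximate Constraints on Label Counts and Boundary Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A segmentation is often expected to have a known area and a known boundary length. Graph cuts reach only some values of these counts, and fail when the energy, or its Lagrangian relaxation, is not submodular. This paper gives two deterministic quasi-polynomial time algorithms for two-label energies on planar graphs, which include the 4-connected pixel grid.

The first applies to *arbitrary non-negative potentials*. For every attainable label count and boundary length, it returns a labeling that meets both up to a factor $1\pm\varepsilon$ and has at most $1+\varepsilon$ times the optimal energy. To our knowledge, no approximation scheme was known for these energies even without constraints.

The second applies to submodular energies with integer potentials of quasi-polynomial magnitude, and *loses nothing in energy*. It returns at least $1-\varepsilon$ times the required boundary length, and misses each count by at most $\varepsilon$ times the size of the graph. We prove that the restriction to two labels and some tolerance in the counts are necessary unless NP has quasi-polynomial time algorithms.

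## 1 Introduction

Foreground/background segmentation is usually posed as the minimization of an energy with unary and pairwise terms. Much of what is known about an object is global, and cannot be expressed by such terms. Two basic examples are its area, which counts pixels, and its boundary length, which counts edges whose ends have different labels.

Lim, Jung and Kohli [1] asked for a $(1+\varepsilon)$-approximation for all label counts and arbitrary non-negative potentials on a grid. They also posed the boundary length problem. They observed that parametric maxflow handles only one sign of its multiplier, since the other sign destroys submodularity. This paper treats both questions.

**Related Work** Baker's shifting technique [2] gives approximation schemes on planar graphs for *maximizing* non-negative potentials [3, 4], and for Ising energies with an error proportional to the total weight [5]. Minimization is harder, because the optimum may be tiny compared with the weight of the edges that a decomposition removes. With three labels, planar energy minimization is inapproximable [6]. The two-label planar case is left open in [6], in a model that also allows negative potentials.

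With non-negative potentials, the two-label problem is weighted 2CNF clause deletion. The best ratio we know of, even on planar graphs, is the $O(\sqrt{\log N})$ of [7].

**Constraints on Counts** Theorem 1 of [1] claims a polynomial time approximation scheme with exact label counts. The first inequality in display (6) of its proof does not hold in general, because each $\hat{\mathbf x}_D$ there minimizes the truncated energy being compared. Section 5 shows that the claim is false unless P = NP, already for two labels.

Fox, Klein and Mozes [8] gave a polynomial time scheme for planar bisection that loses $1+\varepsilon$ in cost and $\varepsilon N$ in balance. It concerns undirected cuts without unary terms. Budgets on the edges of planar cuts are studied as flow interdiction [9], and these bound the boundary only from above. In computer vision, parametric maxflow [10] and its multi-dimensional form [11] find the counts exposed by a submodular Lagrangian. They give no guarantee for other counts.

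**Our Results** All our algorithms are for two labels and planar graphs.

- Theorem 1 computes the *joint range* of any fixed number of non-negative energies up to a factor $1\pm\varepsilon$, in quasi-polynomial time. Label counts and boundary length are such energies. No submodularity is assumed, and the potentials may be given in binary.
- Theorem 2 removes all loss from one submodular energy with integer potentials bounded by $W$, in time quasi-polynomial in $NW$. The other quantities may fall by an $\varepsilon$ fraction of their value, or rise by an $\varepsilon$ fraction of their total weight. This covers the sign of the boundary multiplier left open in [1].
- Theorem 3 shows that a tolerance of $N^{1-\gamma}$ in the counts is NP-hard for every $\gamma>0$, and that Theorem 1 does not extend to three labels.

The main tool is a graph decomposition that ignores no edge. One part of its separator is reset to a reference labeling at a small cost. On the other part, the unknown solution is guessed exactly.

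The construction combines Thorup's alternating layers of a planar digraph [12], also used for directed cuts in [13], with multiplicative weights in the manner of Räcke [14]. Guessing a few crossings inside a dynamic program goes back to Arora [15], and was used for planar cuts in [16]. The merging of count tables is as in [1].

### 1.1 Organization

Section 2 fixes the setup. Section 3 gives the algorithm for arbitrary non-negative energies, and Section 4 its variant for submodular ones. Section 5 proves the hardness results, and Section 6 lists what remains open. The appendices prove the two main lemmas.

## 2 Preliminaries and Setup

**Energy Minimization** Let $G=(V,E)$ be a simple planar graph with $N\ge 3$ vertices. An *energy* is a function

$$H(\mathbf x)=\sum_{v\in V}\phi_v(x_v)+\sum_{(v,w)\in E}\phi_{vw}(x_v,x_w),\qquad \mathbf x\in\{0,1\}^V .$$

Its at most $4N$ summands are its *terms*, given as tables of integers. The energy is *non-negative* if all table entries are. In that case $\|H\|$ denotes the sum of the largest entries of the terms. A term *touches* a set of vertices if one of its variables lies in the set. We write $\mathbf x\triangle\mathbf y$ for the set of vertices where two labelings differ.

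**Definition 1 (counts).** *Let $\mathrm{count}(\mathbf x)=\sum_v x_v$ and $\mathrm{len}(\mathbf x)=\sum_{(v,w)\in E}|x_v-x_w|$. A pair $(C,L)$ is attainable if some labeling has count $C$ and length $L$. The least energy of such a labeling is $\mathrm{OPT}(C,L)$.*

**Definition 2 (ε-cover).** *A list of labelings is an $\varepsilon$-cover for non-negative energies $F_1,\dots,F_d$ if, for every labeling $\mathbf x$, it contains an $\hat{\mathbf x}$ with*

$$|F_i(\hat{\mathbf x})-F_i(\mathbf x)|\le\varepsilon F_i(\mathbf x)\qquad\text{for all } i .$$

**Definition 3 (submodular energy).** *An energy is submodular if $\phi_{vw}(0,0)+\phi_{vw}(1,1)\le\phi_{vw}(0,1)+\phi_{vw}(1,0)$ on every edge.*

We use three known facts. Each comes with a deterministic polynomial time algorithm.

**Fact A** [17]. Weighted 2CNF clause deletion on at most $N$ variables can be approximated within a factor $\alpha=O(\log^2N)$. Each table entry of a non-negative energy is the weight of a clause that forbids one pattern. Hence such an energy can be minimized within a factor $\alpha$.

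**Fact B** (see [18]). A maximum flow computation writes a submodular energy as $H=\min H+R$, where $R$ is a non-negative integer energy on the same graph, and finds a $\mathbf y$ with $R(\mathbf y)=0$.

**Fact C** [19]. Given a planar graph with a rooted spanning tree and a vertex set $X$, there are two tree paths from the root whose removal leaves components with at most $\frac23|X|$ vertices of $X$ each.

**Resetting to a reference** Regard each edge as two opposite arcs. Given capacities on the arcs, let $\mathrm{out}(S)$ and $\mathrm{in}(S)$ be the total capacities leaving and entering a vertex set $S$.

A non-negative energy $F$ and a reference labeling $\mathbf y$ *induce* capacities: $c(v,w)$ is the value of the term on the edge $(v,w)$ when $v$ has label $1-y_v$ and $w$ has label $y_w$. Let $\mathbf x^K$ be the labeling equal to $\mathbf y$ on $K$ and to $\mathbf x$ elsewhere.

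**Lemma 1.** *For all $\mathbf x$ and $K$:*

*(1) $\mathrm{out}(\mathbf x\triangle\mathbf y)\le F(\mathbf x)$.*

*(2) The total value at $\mathbf x^K$ of the terms touching $K$ is at most their total value at $\mathbf y$ plus $\mathrm{in}(K)$.*

*Proof.* If $(v,w)$ leaves $\mathbf x\triangle\mathbf y$, then $\mathbf x$ pays exactly $c(v,w)$ on that edge. This gives (1).

At $\mathbf x^K$, a term touching $K$ has its value at $\mathbf y$, unless it joins some $w\in K$ to some $v\notin K$ with $x_v\ne y_v$. In that case its value is $c(v,w)$, the capacity of an arc entering $K$. This gives (2). ∎

## 3 Approximation Algorithm for Non-negative Energies

**Theorem 1.** *Let $F_1,\dots,F_d$ be non-negative two-label energies on a planar graph, with entries of at most $b\ge2$ bits, and let $0<\varepsilon<1$. An $\varepsilon$-cover can be computed deterministically in time $N^{O(d\varepsilon^{-1}\log^4N)}\,b^{O(d)}$.*

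Taking the energies $H$, $\mathrm{count}$, $N-\mathrm{count}$ and $\mathrm{len}$ gives the following.

**Corollary 1.** *Let $H$ be a non-negative two-label energy on a planar graph. In time $N^{O(\varepsilon^{-1}\log^4N)}b^{O(1)}$ one can find, for every attainable $(C,L)$, a labeling $\hat{\mathbf x}$ with*

$$H(\hat{\mathbf x})\le(1+\varepsilon)\,\mathrm{OPT}(C,L),\qquad |\mathrm{count}(\hat{\mathbf x})-C|\le\varepsilon\min(C,N-C),\qquad |\mathrm{len}(\hat{\mathbf x})-L|\le\varepsilon L .$$

*In particular, $\min H$ can be approximated within a factor $1+\varepsilon$ in this time.*

For a submodular $H$ with entries of either sign, the corollary applies to $H-\min H$ by Fact B. The guarantee is then unaffected by adding a constant to the energy.

We call our algorithm RS (reset and split). It uses decompositions of the following kind.

**Graph Decomposition**

A *decomposition* of a graph for a vertex set $X$ is a tuple $(K,Z,A,B,T)$ such that:

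- $K,Z,A,B$ partition the vertices, and no edge joins $A$ to $B$;
- $|A\cap X|\le\frac23|X|$ and $|B\cap X|\le\frac23|X|$;
- $T\subseteq Z$.

The set $K$ will be reset to the reference. The set $T$ is a guess of where the solution differs from the reference on $Z$.

**Lemma 2.** *Let a planar graph on a set $U$ of at most $N$ vertices have non-negative integer arc capacities, with total at most $Q\ge2$. Given $X\subseteq U$ and $0<\eta<1$, one can compute a list $\mathcal D$ of $N^{O(1/\eta)}\log Q$ decompositions for $X$, in time polynomial in this bound, with the following property. For every $S\subseteq U$ and all weights $\pi:U\to\mathbb R_{\ge0}$, some member of $\mathcal D$ satisfies*

$$S\cap Z=T,\qquad \mathrm{in}(K)\le\eta\,\mathrm{out}(S),\qquad \pi(K)\le\eta\,\pi(U).$$

The list depends on neither $S$ nor $\pi$. The proof is in Appendix II.

Fix a non-negative energy $F$ and $0<\delta<1$. Let $h$ be the least integer with $(2/3)^hN<1$, and put $\eta=\delta/(18\alpha h)$. The next procedure defines a family of labelings.

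**Reset and Split**

- Input: $U\subseteq V$, and labels for the neighbours of $U$ outside $U$.

1. If $U=\emptyset$, return the empty labeling.
2. Let $F_U$ be the sum of the terms of $F$ touching $U$, with the outside labels substituted.
3. Compute an $\alpha$-approximate minimizer $\mathbf y$ of $F_U$ by Fact A.
4. Apply Lemma 2 to $G[U]$, with $X=U$ and the capacities induced by $F_U$ and $\mathbf y$.
5. For each $(K,Z,A,B,T)\in\mathcal D$, label $T$ by $1-\mathbf y$ and the rest of $K\cup Z$ by $\mathbf y$. Recurse on $A$ and on $B$, and combine the results in all possible ways.

- Output: all labelings of $U$ so obtained.

Let $\mathcal S(F,\delta)$ be the family for $U=V$. To measure how well it represents a labeling, define

$$\Delta_F(\mathbf x,\mathbf x')=\sum_{t}\big(t(\mathbf x)+t(\mathbf x')\big),$$

where $t$ runs over the terms of $F$ touching $\mathbf x\triangle\mathbf x'$. This quantity bounds $|F(\mathbf x)-F(\mathbf x')|$, and it satisfies the triangle inequality term by term.

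**Lemma 3.** *For every labeling $\mathbf x$ and all $\pi:V\to\mathbb R_{\ge0}$, there is an $\tilde{\mathbf x}\in\mathcal S(F,\delta)$ with*

$$\Delta_F(\mathbf x,\tilde{\mathbf x})\le\delta F(\mathbf x)\qquad\text{and}\qquad\pi(\mathbf x\triangle\tilde{\mathbf x})\le\delta\,\pi(V).$$

The proof is in Appendix I. The family may be exponentially large, but its recursion has depth at most $h$. If the entries of $F$ sum to at most $Q$, the number of calls is therefore at most

$$\big(N^{O(1/\eta)}\log Q\big)^h=N^{O(\delta^{-1}\log^4N)}(\log Q)^{h}.\tag{1}$$

We search the family without listing it.

**Merging**

- Input: non-negative energies $\Phi_1,\dots,\Phi_d$ with entries at most $W$, and any energy $H$.
- A call on $U$ keeps a table indexed by vectors in $\mathbb Z^d$. Coordinate $i$ is the sum of the terms of $\Phi_i$ touching $U$.
- For each vector that the call's family attains, the table stores a labeling that attains it and minimizes the terms of $H$ touching $U$.
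- To fill the table, try every decomposition with every pair of entries from the tables of $A$ and $B$.

No term touches both $A$ and $B$, so the tables are correct by induction. The work per call is $(NW)^{O(d)}$ arithmetic operations.

*Proof of Theorem 1.* Fix $\mathbf x$. Put $\tau_i=0$ if $F_i(\mathbf x)=0$. Otherwise let $\tau_i$ be the power of two with $F_i(\mathbf x)\le\tau_i<2F_i(\mathbf x)$. The algorithm tries all $(O(b+\log N))^d$ possible vectors $\tau$.

Let $M=\lceil16N/\varepsilon\rceil$, and define $F_i'$ as follows.

- If $\tau_i>0$, replace each entry $f$ of $F_i$ by $\min(2M,\lfloor fM/\tau_i\rfloor)$.
- If $\tau_i=0$, replace each positive entry by $2M$.

Then $F_i'(\mathbf x)\le M$. Let $F=\sum_iF_i'$ and $\delta=\varepsilon/(4d)$. By Merging, output one labeling for each value of $(F_1',\dots,F_d')$ attained on $\mathcal S(F,\delta)$.

All entries are non-negative, so $\Delta_F$ bounds the change in each $F_i'$. By Lemma 3, some output $\hat{\mathbf x}$ satisfies

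$$|F_i'(\hat{\mathbf x})-F_i'(\mathbf x)|\le\delta dM=\varepsilon M/4\qquad\text{for all }i.$$

In particular, neither labeling uses an entry equal to $2M$. If $\tau_i=0$, this gives $F_i(\hat{\mathbf x})=0$.

Otherwise, $F_i-(\tau_i/M)F_i'$ lies between $0$ and $4N\tau_i/M\le\varepsilon\tau_i/4$ at both labelings. Hence

$$|F_i(\hat{\mathbf x})-F_i(\mathbf x)|\le\varepsilon\tau_i/2\le\varepsilon F_i(\mathbf x).$$

The running time follows from (1) with $Q=O(dNM)$. ∎

## 4 Submodular Energies Without Loss

For a submodular energy, the factor $1+\varepsilon$ can be removed. The constraints need not be submodular.

**Theorem 2.** *Let $H$ be a submodular two-label energy on a planar graph, and let $\Phi_1,\dots,\Phi_d$ be non-negative energies on the same graph. Suppose all entries are integers of absolute value at most $W$, and let $0<\varepsilon<1$. In deterministic time $(NW)^{O((d/\varepsilon)^3\log^4(NW))}$ one can compute a list that contains, for every labeling $\mathbf x$, an $\hat{\mathbf x}$ with*

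$$H(\hat{\mathbf x})\le H(\mathbf x)\qquad\text{and}\qquad(1-\varepsilon)\,\Phi_i(\mathbf x)\le\Phi_i(\hat{\mathbf x})\le\Phi_i(\mathbf x)+\varepsilon\|\Phi_i\|\quad\text{for all }i.$$

**Corollary 2.** *For such an $H$, the following can be found within the same time bound, with $d=2$.*

*(1) For every attainable $(C,L)$, a labeling with energy at most $\mathrm{OPT}(C,L)$, count within $\varepsilon N$ of $C$, and length in $[(1-\varepsilon)L,\;L+\varepsilon|E|]$.*

*(2) For every $\lambda>0$, a labeling that minimizes $H-\lambda\,\mathrm{len}$ up to an additive error $\varepsilon\lambda\,\mathrm{len}(\mathbf x^*)$, where $\mathbf x^*$ is any minimizer.*

*(3) For given integers $0\le a_{vw}\le W$, a labeling that minimizes $H+\sum_{(v,w)\in E}a_{vw}x_vx_w$ up to an additive error $\varepsilon\sum a_{vw}$.*

*Proof.* Use $\mathrm{count}$ and $\mathrm{len}$ as the $\Phi_i$ for (1) and (2). Use $\sum a_{vw}x_vx_w$ for (3). ∎

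Every two-label energy has the form in (3), for a suitable $W$. The error there depends only on the non-submodular part, however strong the other terms are.

Our algorithm, PRS (pinned reset and split), guesses the labels of $\mathbf x$ on more and more vertices. In each round, either these pins halve the gap between $\mathbf x$ and the pinned optimum, or a small change to $\mathbf x$ saves enough energy to pay for the error of RS. The parameters are

$$\delta=\frac{\varepsilon}{4d},\qquad \theta=\frac\delta3,\qquad m=\Big\lceil\frac h\theta\Big\rceil,\qquad \sigma=\frac1{4(m+1)} .$$

**Pinned Reset and Split**

- Input: a set $P$ of pinned vertices with labels, initially empty.

1. Let $U=V\setminus P$. Substitute the pins in $H$, and obtain $R$ and $\mathbf y$ on $G[U]$ from Fact B.
2. Record the family $\mathcal S(R,\sigma)$, extended by the pins.
3. Start with the single piece $U$, and enumerate all sequences of at most $m$ splits. A split does the following.
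   - It chooses a current piece $X$.
   - It applies Lemma 2 to *all of* $G[U]$, with this $X$, with $\eta=\sigma/m$, and with the capacities induced by $R$ and $\mathbf y$.
   - It chooses one decomposition from the list, and replaces $X$ by $X\cap A$ and $X\cap B$.
4. For each sequence, pin each of its sets $Z$ to $1-\mathbf y$ on $T$ and to $\mathbf y$ on $Z\setminus T$. If the pins are consistent, recurse, up to depth $\lceil\log_2(8NW)\rceil+1$.

- Output: for each recorded family and each value of $(\Phi_1,\dots,\Phi_d)$ on it, a member of least energy, found by Merging.

**Lemma 4.** *For every $\mathbf x$ and all $\pi:V\to\mathbb R_{\ge0}$, some recorded family contains an $\tilde{\mathbf x}$ with $H(\tilde{\mathbf x})\le H(\mathbf x)$ and $\pi(\mathbf x\triangle\tilde{\mathbf x})\le\delta\pi(V)$.*

*Proof.* Consider a call whose pins agree with $\mathbf x$, and call $g=R(\mathbf x)$ its gap. If $g=0$, Lemma 3 gives the required $\tilde{\mathbf x}$, with $R(\tilde{\mathbf x})=0$.

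Suppose $g>0$. While some piece $X$ has $\pi(X)>\theta\pi(V)$, split it by the decomposition that Lemma 2 provides for $S=\mathbf x\triangle\mathbf y$ and $\pi$. Pieces of the same depth are disjoint, and those of depth $h$ are empty. So there are at most $m$ splits, and step 3 enumerates this sequence.

Now let $K$ and $Z$ be the unions of the corresponding sets over all the splits. By Lemmas 1 and 2,

$$\mathrm{in}(K)\le\sigma g,\qquad\pi(K)\le\sigma\pi(V).$$

Remove $K\cup Z$ from the final pieces, and call the results $X_1,\dots,X_p$, where $p\le m+1$. These sets partition $U\setminus(K\cup Z)$, and no edge joins two of them.

Let $\mathbf z$ minimize $R$ among the labelings that agree with $\mathbf x$ on $Z$. There are two cases.

*Case 1: $R(\mathbf z)\ge g/2$.* The recursive call for this sequence has pins that agree with $\mathbf x$, and its gap is $g-R(\mathbf z)\le g/2$. We pass to that call.

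*Case 2: $R(\mathbf z)<g/2$.* Since $R(\mathbf y)=0$, Lemma 1 gives

$$R(\mathbf x^K)\le(1+\sigma)g,\qquad R(\mathbf z^K)\le(\tfrac12+\sigma)g .$$

These two labelings agree on $K\cup Z$. Let $\mathbf x_j$ equal $\mathbf z^K$ on $X_j$ and $\mathbf x^K$ elsewhere. No term touches two of the sets $X_j$, so the differences $R(\mathbf x_j)-R(\mathbf x^K)$ sum to $R(\mathbf z^K)-R(\mathbf x^K)$. Therefore

$$\frac1p\sum_jR(\mathbf x_j)=\Big(1-\frac1p\Big)R(\mathbf x^K)+\frac1pR(\mathbf z^K)\le\Big(1+\sigma-\frac1{2p}\Big)g\le(1-\sigma)g .$$

Choose $j$ with $R(\mathbf x_j)\le(1-\sigma)g$, and apply Lemma 3 to $\mathbf x_j$. This gives an $\tilde{\mathbf x}\in\mathcal S(R,\sigma)$ with

$$R(\tilde{\mathbf x})\le(1+\sigma)(1-\sigma)g\le g,\qquad\pi(\mathbf x\triangle\tilde{\mathbf x})\le(\theta+2\sigma)\pi(V)\le\delta\pi(V),$$

as required.

The gap is an integer, initially at most $8NW$. So Case 2 or a zero gap occurs within the depth limit. ∎

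*Proof of Theorem 2.* Given $\mathbf x$, define

$$\pi(v)=\sum_{i=1}^d\ \sum_{t\text{ a term of }\Phi_i\text{ touching }v}\Big(\frac{t(\mathbf x)}{\Phi_i(\mathbf x)}+\frac{\max t}{\|\Phi_i\|}\Big),$$

omitting fractions with denominator zero. Then $\pi(V)\le4d$, so the labeling of Lemma 4 has $\pi(\mathbf x\triangle\tilde{\mathbf x})\le\varepsilon$.

Consider the terms of $\Phi_i$ that touch $\mathbf x\triangle\tilde{\mathbf x}$. Their values at $\mathbf x$ sum to at most $\varepsilon\Phi_i(\mathbf x)$, and their maxima sum to at most $\varepsilon\|\Phi_i\|$. This gives both bounds for $\tilde{\mathbf x}$. Merging returns a labeling with the same values $\Phi_i$ and no larger energy.

For the running time, the entries of each $R$ are at most $8NW$. A call has at most $(N^{O(m^2)}\log(NW))^m$ children, where $m=O(d\varepsilon^{-1}\log N)$. The depth is $O(\log(NW))$. Together with (1), this gives the stated bound. ∎

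## 5 Hardness Results

**Theorem 3.** *Fix $\gamma>0$. The following problems are NP-hard on square grids with $N$ pixels and all entries in $\{0,1\}$.*

*(1) For two labels: distinguishing the case that some zero-energy labeling has count $C$ from the case that all zero-energy labelings have count below $C-N^{1-\gamma}$.*

*(2) For two labels and a submodular energy: the same problem with boundary length in place of count.*

*(3) For three labels: deciding whether a zero-energy labeling exists.*

A multiplicative approximation must return energy zero when the optimum is zero. So (1) rules out Theorem 1 of [1] unless P = NP. By (1) and (2), the dependence on $1/\varepsilon$ in our Theorems 1 and 2 cannot be made quasi-polynomial unless NP has quasi-polynomial time algorithms. Part (3) is a standard consequence of planar 3-colouring (compare [3, 6]).

*Proof.* Let $J$ be a planar graph with all degrees between 1 and 4. Draw it in a lattice of polynomial size, with edges as lattice paths that meet only at common ends [20]. Magnify the drawing by 10 and add a margin.

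Cut the path of each edge between the fourth and fifth interior pixels of one of its magnified unit segments. Call the grid edge between these pixels a *contact*. The pixels of the drawing now form induced trees $B_v$, one for each vertex $v$ of $J$. Different trees are adjacent only at contacts.

For (3), penalize unequal labels on tree edges and equal labels on contacts. Energy zero is attainable exactly when $J$ is 3-colourable, and this is NP-hard to decide [21].

For (2), consider a pixel of $B_v$ at distance at least 2 from the magnified lattice points. Its two side neighbours are *private*, meaning that they are adjacent to no other pixel of the drawing. A lattice point with $q\ge1$ incident segments accounts for at least $3q$ such pixels of its tree, and for only $1+q$ others. So $B_v$ has at least $|B_v|$ private neighbours.

Using unary terms, fix exactly $|B_v|$ of these neighbours to 1, for each $v$. Fix all other pixels outside the trees to 0, and penalize unequal labels on tree edges. This energy is submodular. Its zero-energy labelings correspond to the sets $X$ of vertices of $J$ whose trees have label 1.

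Exactly $2|B_v|+2$ grid edges leave $B_v$, and $|B_v|$ of them go to pixels fixed to 1. Hence

$$\mathrm{len}=L_0+2\big(|X|-e(X)\big),$$

where $L_0$ is a known constant and $e(X)$ is the number of edges of $J$ inside $X$. The maximum of $|X|-e(X)$ is the independence number of $J$.

For (1), first add one private neighbour to each tree of even size. Use equality and inequality penalties on tree edges to make $(|B_v|+1)/2$ pixels of $B_v$ copy a bit $\xi_v$, and the others copy $1-\xi_v$. On the contact of an edge $(u,v)$, penalize the pattern that means $\xi_u=\xi_v=1$. Fix all other pixels to 0. Zero-energy labelings now correspond to independent sets $X$, and have count $C_0+|X|$ for a known constant $C_0$.

It is NP-hard to decide whether a planar graph $J_0$ of maximum degree 3 has an independent set of size $s$ [22]. Let $J$ consist of $r^2$ copies of $J_0$, drawn in an $r\times r$ array. Then $J$ either has an independent set of size exactly $r^2s$, or has none larger than $r^2s-r^2$. Since $N\le r^2\,\mathrm{poly}(|J_0|)$, a polynomially large $r$ gives $r^2>N^{1-\gamma}$. This proves (1) and (2). ∎

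## 6 Discussion and Future Work

On planar graphs with two labels, non-negativity is enough for a quasi-polynomial approximation scheme under approximate vertex and edge counts. For submodular energies with moderately sized integer potentials, the energy need not be approximated at all.

The algorithms are theoretical, and we report no experiments. Three questions remain open here.

1. Can the running times be made polynomial for fixed $\varepsilon$?
2. Can the time in Theorem 2 be made polynomial in $\log W$?
3. Can the two guarantees be combined? Theorem 1 controls the length within $(1\pm\varepsilon)L$ but loses a factor in energy. Theorem 2 loses no energy, but its upper tolerance $\varepsilon|E|$ is additive.

## Appendix I

**Proof of Lemma 3.** We follow the recursion level by level, and build labelings $\mathbf x=\mathbf x_0,\mathbf x_1,\dots,\mathbf x_h$. At level $i$ we maintain two conditions:

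- the active sets $U$ are disjoint and pairwise non-adjacent;
- outside these sets, $\mathbf x_i$ equals the labels assigned so far.

Consider an active set $U$ with reference $\mathbf y$. By Fact A, $F_U(\mathbf y)\le\alpha F_U(\mathbf x_i)$. For $v\in U$, let $\pi'(v)$ be the sum of $t(\mathbf x_i)+t(\mathbf y)$ over the terms of $F_U$ touching $v$. A term touches at most two vertices, so

$$\pi'(U)\le2(1+\alpha)F_U(\mathbf x_i)\le4\alpha F_U(\mathbf x_i).$$

Apply Lemma 2 with $S=\{v\in U:(\mathbf x_i)_v\ne y_v\}$ and the weights $\pi/\pi(U)+\pi'/\pi'(U)$, omitting a summand whose denominator is zero. With Lemma 1(1), this gives a decomposition with $S\cap Z=T$ and

$$\mathrm{in}(K)\le\eta F_U(\mathbf x_i),\qquad\pi(K)\le2\eta\,\pi(U),\qquad\pi'(K)\le8\alpha\eta\,F_U(\mathbf x_i).$$

Obtain $\mathbf x_{i+1}$ by resetting $K$ to $\mathbf y$ in every active set. Then $\mathbf x_{i+1}$ agrees with the labels that step 5 assigns to $K\cup Z$. The sets $A$ and $B$ become active, and both conditions are preserved.

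By Lemma 1(2), the set $U$ contributes at most

$$\pi'(K)+\mathrm{in}(K)\le9\alpha\eta F_U(\mathbf x_i)$$

to $\Delta_F(\mathbf x_i,\mathbf x_{i+1})$. No term touches two active sets, and $9\alpha\eta=\delta/(2h)$. Hence

$$\Delta_F(\mathbf x_i,\mathbf x_{i+1})\le\frac\delta{2h}F(\mathbf x_i),\qquad\pi(\mathbf x_i\triangle\mathbf x_{i+1})\le2\eta\,\pi(V).$$

In particular, $F(\mathbf x_i)\le(1+\frac{\delta}{2h})^iF(\mathbf x)$.

At level $h$ all active sets are empty, so $\tilde{\mathbf x}=\mathbf x_h$ lies in $\mathcal S(F,\delta)$. The triangle inequality gives

$$\Delta_F(\mathbf x,\tilde{\mathbf x})\le\Big(\big(1+\tfrac\delta{2h}\big)^h-1\Big)F(\mathbf x)\le\delta F(\mathbf x).$$

Also $\pi(\mathbf x\triangle\tilde{\mathbf x})\le2\eta h\,\pi(V)\le\delta\pi(V)$. ∎

## Appendix II

**Proof of Lemma 2.** If $|U|\le2$, take $Z=U$ with every $T$. Otherwise, add edges of capacity zero to make the graph connected and still planar. Let $n$ be the number of arcs, and let $k=\lceil24/\eta\rceil$.

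Carry out the construction below for every power of two $\Gamma$ with $1\le\Gamma\le2Q$. For a given $S$, we analyse the least such $\Gamma$ with $\Gamma\ge\mathrm{out}(S)$. Put

$$\hat c(e)=c(e)/\Gamma+1/n .$$

The arcs leaving $S$ have total $\hat c$ at most 2.

**Layers.** Let $\omega$ be a positive probability distribution on the arcs, to be chosen later. Give arc $e$ the length

$$\ell(e)=\min\big(1,\ \omega(e)/\hat c(e)\big).$$

Then $\sum_ec(e)\ell(e)\le\Gamma$.

Let $V_0$ consist of one root vertex, and define $V_1\subseteq V_2\subseteq\cdots$ as follows.

- For odd $i$, $V_i$ is the set of vertices at distance at most $\rho_i$ *from* $V_{i-1}$, and $\beta_i=\mathrm{out}(V_i)$.
- For even $i$, $V_i$ is the set of vertices at distance at most $\rho_i$ *to* $V_{i-1}$, and $\beta_i=\mathrm{in}(V_i)$.

In both cases, $\rho_i\in[1,2]$ is chosen to minimize $\beta_i$.

The layers are $\Lambda_1=V_1$ and $\Lambda_i=V_i\setminus V_{i-1}$ for $i\ge2$. Set $\Lambda_i=\emptyset$ for $i\le0$. Since $\ell\le1$, the set $V_i$ contains all neighbours of $V_{i-1}$. So the layers cover $U$, and edges join only equal or consecutive layers.

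We claim that $\sum_i\beta_i\le6\Gamma$. Let $i$ be odd. For a uniformly random radius in $[1,2]$, an arc $e=(v,w)$ leaves the ball with probability at most $\ell(e)$. It can do so only if $1<\mathrm{dist}(V_{i-1},w)\le3$.

Now let $j$ be even. If $\mathrm{dist}(V_j,w)\le1$, then $w\in V_{j+1}$. Otherwise take a shortest path from $V_j$ to $w$. Its first vertex at distance more than 1 has a predecessor in $V_{j+1}$, and so lies in $V_{j+2}$. Hence

$$\mathrm{dist}(V_{j+2},w)<\mathrm{dist}(V_j,w)-1 .$$

It follows that $w\in V_{i+4}$.

So $\beta_i$ is at most the sum of $c(e)\ell(e)$ over the arcs whose heads lie in $\Lambda_i\cup\dots\cup\Lambda_{i+4}$. Each arc is counted for at most three odd $i$. The same argument with the arcs reversed handles even $i$, and the claim follows.

For even $i\ge2$, an arc entering $\Lambda_i$ either leaves $V_{i-1}$ or enters $V_i$. Therefore

$$\sum_{i\text{ even}}\mathrm{in}(\Lambda_i)\le6\Gamma.\tag{2}$$

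**Paths.** For each $i$, join $V_i\setminus V_{i-1}$ to $V_{i-1}$ by a shortest-path forest, directed away from $V_{i-1}$ for odd $i$ and towards it for even $i$. Together these forests form a spanning tree. Take the two root paths that Fact C gives for $X$.

Let $j\ge1$ be the least index with $|X\cap V_j|\ge|X|/2$. Layer indices are monotone along a root path. So the vertices of the two root paths in layers $j-2k,\dots,j+2k$ form two paths $P_1,P_2$, possibly empty. Each splits into at most $4k+1\le5k$ *directed* paths of length at most 2.

Let $Y$ be the set of arcs of these directed paths that have $\ell(e)<1$. Then

$$\sum_{e\in Y}\omega(e)/\hat c(e)\le20k,\tag{3}$$

and each of $P_1,P_2$ has at most $10k$ arcs outside $Y$.

Along a directed path, the number of times that membership in $S$ changes is at most one more than twice the number of arcs leaving $S$. So along each of $P_1,P_2$, membership changes at most

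$$25k+2\,\big|\{e\in Y:e\text{ leaves }S\}\big|\tag{4}$$

times.

**Choice of lengths.** Give every arc weight 1, and run $r=n\lceil\log_2n\rceil$ rounds. In each round, let $\omega$ be the normalized weights, and construct the layers and paths. Then multiply the weight of every $e\in Y$ by $1+1/(n\hat c(e))$.

By (3), the total weight grows by a factor of at most $1+20k/n$ in a round. Suppose that $e$ belongs to $Y$ in $r_e$ rounds. Since $n\hat c(e)\ge1$, and $1+u\ge2^u$ on $[0,1]$,

$$2^{\,r_e/(n\hat c(e))}\le n\exp(20kr/n)\le2^{\,30kr/n}.$$

Thus $r_e\le30kr\,\hat c(e)$. Summing over the arcs leaving $S$ shows that, in some round, at most $60k$ of them lie in $Y$. By (4), in that round membership in $S$ changes at most $145k$ times along each of $P_1,P_2$.

**The list.** For every round, consider all pairs of even indices $i_1\in[j-2k,\,j-1]$ and $i_2\in[j+1,\,j+2k]$. Put $K=\Lambda_{i_1}\cup\Lambda_{i_2}$. Let $Z$ be the set of vertices of $P_1\cup P_2$ in the layers strictly between $i_1$ and $i_2$.

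After removing $K\cup Z$, each component is of one of three kinds:

- it lies below layer $i_1$;
- it lies above layer $i_2$;
- it lies between them and avoids both root paths.

In each case it has at most $\frac23|X|$ vertices of $X$.

Sort the components by decreasing number of vertices of $X$. Add them to $A$ in this order until $|A\cap X|\ge|X|/3$ or none remain. Put the rest in $B$. Then both $A$ and $B$ have at most $\frac23|X|$ vertices of $X$.

Finally, list every $T\subseteq Z$ that is the restriction of a pattern with at most $145k$ changes along each of $P_1,P_2$. This gives $N^{O(k)}$ decompositions for each $\Gamma$. The weights have polynomially many bits, so the time bound holds.

**The three properties.** Take the round found above. For every choice of $i_1$ and $i_2$, the set $T=S\cap Z$ is listed.

Give each even layer the score

$$\frac{\mathrm{in}(\Lambda_i)}{6\Gamma}+\frac{\pi(\Lambda_i)}{\pi(U)},$$

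omitting the second summand if $\pi(U)=0$. By (2), the scores sum to at most 2. There are $k$ candidates for each of $i_1$ and $i_2$, so some pair has total score at most $2/k$. For this pair,

$$\pi(K)\le\frac{2}{k}\,\pi(U)\le\eta\,\pi(U),\qquad\mathrm{in}(K)\le\frac{12\Gamma}{k}\le\frac{\eta\Gamma}{2}.$$

If $\mathrm{out}(S)\ge1$, then $\Gamma/2\le\mathrm{out}(S)$. If $\mathrm{out}(S)=0$, then $\Gamma=1$, and $\mathrm{in}(K)$ is a non-negative integer less than 1. In both cases $\mathrm{in}(K)\le\eta\,\mathrm{out}(S)$. ∎
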